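# Almost-Sure Reachability in Stochastic Multi-Mode Systems Beyond Positively Spanning Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a stochastic multi-mode system, a controller repeatedly picks a mode and a dwell time, and the state moves at a rate drawn from that mode's compactly supported distribution. Somenzi, Touri and Trivedi proved that almost-sure reachability between all pairs of points of a bounded, open, connected safety set holds exactly when the mean rates positively span $\mathbb R^n$. This takes $n+1$ modes. We study how far the condition can be weakened when the safety set may be unbounded.

We show that reachability holds in $\mathbb R^n$ whenever the supports positively span $\mathbb R^n$ and the means have rank at least $n-2$. In particular, one biased mode can control $\mathbb R^3$. For spherically symmetric noise these two conditions are necessary in every open safety set. We also give an exact criterion in $\mathbb R^n$ for nondegenerate elliptical noise. The largest dimension that $\gamma$ modes can control is $\gamma+2$ for spherical noise and $3\gamma$ for possibly degenerate elliptical noise. It is $\Theta(\gamma)$ for log-concave noise, and unbounded for one mode with a suitable smooth density.

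## 1 Introduction

A motion planner usually sees a vehicle through a short list of low-level controllers, each of which is imprecise. The designer needs to know which lists allow the vehicle to be taken anywhere, and how short such a list can be.

Somenzi, Touri and Trivedi [13] model each controller as a *mode*, that is, a probability distribution over constant rates. They ask whether every neighborhood of every target can be reached almost surely, from every start, without leaving a safety set. For bounded, open, connected safety sets, the answer is yes exactly when the mean rates positively span the space. They also observe that a fair random walk on the whole line violates this condition and still reaches every target. They do not determine how much weaker the condition can become.

As an example, take a single mode in $\mathbb R^3$ whose rate is uniform on a ball of radius $2$. If the ball is centered at the origin, almost-sure reachability fails. Now center the ball at a unit vector, so that every move is biased in the same direction. We show that almost-sure reachability then *holds* in $\mathbb R^3$. In $\mathbb R^4$ it fails for every center.

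Our key result explains this example. If the supports positively span $\mathbb R^n$, then in free space it suffices that the means have rank at least $n-2$, even if they all point into one open half-space. The controller gambles on a long jump against the drift, reduces the error perpendicular to the means, and rides the drift to the target. Failed attempts may carry the state exponentially far away. Nevertheless, the $j$-th attempt succeeds with probability at least of order $1/j$, and the harmonic series diverges.

For spherical noise we prove the matching lower bound: no open safety set allows a smaller rank. We then bound the number of modes for several kinds of noise. Unlike in the bounded case, the shape of the noise matters. For $\gamma\ge2$, modes that are uniform on $\gamma$ solid ellipsoids control at most $2\gamma$ dimensions, while $\gamma$ solid boxes can control $3\gamma$.

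Deterministic multi-mode systems were introduced by Alur, Trivedi and Wojtczak [1]. Krishna *et al.* [9] treated obstacles, and Blondin *et al.* [3] treated temporal specifications. Kordabad *et al.* [7] study almost-sure reachability for linear systems with additive noise. Noise that is multiplied by the control, as it is here by the dwell time, is the subject of Ranade and Sahai's control capacity [12].

The closest results concern walks that choose adaptively among several *centered* step distributions, with no control over step length. Peres, Popov and Sousi [11] constructed a recurrent walk in $\mathbb R^n$ from $n$ full-dimensional distributions. Eldan, Nazarov and Peres [6] showed that, for $n\ge3$ and finite third moments, fewer do not suffice. We use the balancing theorem of [6], and we adapt the test functions $\|z\|^{-p}$ and the anisotropic example of [11]. We also use the fundamental solutions of Armstrong, Sirakov and Smart [2], which govern the recurrence of controlled diffusions. Two difficulties here are absent from these works. The drift may be impossible to cancel, and steps may be too long for Taylor expansion to give a lower bound.

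Section 2 collects the tools, and Section 3 states the problem and the results. Section 4 shows the control strategy on the line, and Section 5 treats all dimensions. Section 6 counts modes, Section 7 discusses algorithms, and Section 8 lists open questions.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for an open ball, $D^2$ for the Hessian and $\lambda_{\max}$ for the largest eigenvalue. A set *positively spans* $\mathbb R^n$ if every vector is a nonnegative combination of its elements.

### 2.1 Probability

We use optional stopping, the convergence of bounded submartingales, and the inequality $P(\sup_k X_k\ge c)\le X_0/c$ for nonnegative supermartingales [5].

A distribution is *log-concave* if it has a log-concave density on the affine hull of its support. Uniform distributions on compact convex sets are examples, and affine images of log-concave distributions are log-concave. A real log-concave variable of variance $s^2>0$ has a unimodal density bounded by $1/s$ [10, Lemma 5.5].

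### 2.2 Superharmonic Functions

Let $g:\mathbb R^m\to(0,\infty]$ be continuous with $g(0)<\infty$. Suppose that it is $C^2$ with nonpositive Laplacian wherever it is finite. Then $g$ is superharmonic, so $E\,g(W)\le g(0)$ for every orthogonally invariant random vector $W$. For a symmetric matrix $Q$ and $z\ne0$,

$$\operatorname{Tr}\big(Q\,D^2\|z\|^{-p}\big)=p\|z\|^{-p-2}\Big((p+2)\frac{z\cdot Qz}{\|z\|^2}-\operatorname{Tr}Q\Big).\tag{1}$$

The next statement is [2, Theorem 3] for the operator $X\mapsto-\max_i\operatorname{Tr}(Q_iX)$. This operator is concave, so the stated regularity follows from the Evans–Krylov theorem [4, Theorem 6.6].

**Theorem 1 (Armstrong, Sirakov, Smart).** *Let $Q_1,\dots,Q_\gamma$ be positive definite on $\mathbb R^m$, with $m\ge2$. For some $\beta>0$ there is a locally $C^{2,\beta}$ solution $u$ of $\max_i\operatorname{Tr}(Q_iD^2u)=0$ on $\mathbb R^m\setminus\{0\}$ of one of three types:*

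1. *$u$ is positive and homogeneous of negative degree;*
2. *$u(tz)=u(z)-\log t$ for all $t>0$;*
3. *$u$ is negative and homogeneous of positive degree.*

### 2.3 Balanced Covariances

**Theorem 2 (Eldan, Nazarov, Peres [6, Theorem 1]).** *Let $k\ge2$ be an integer, and let $Q_1,\dots,Q_\gamma$ be positive definite on $\mathbb R^m$, where $m>k$ and $m>\gamma(k-1)$. Then some matrix $A$ satisfies $k\,\lambda_{\max}(AQ_iA^T)<\operatorname{Tr}(AQ_iA^T)$ for all $i$.*

**Corollary 1.** *Let $k\ge2$ be an integer. If the $Q_i$ are positive semidefinite and $m>\gamma(k-1)$, then some $A\ne0$ satisfies $k\,\lambda_{\max}(AQ_iA^T)\le\operatorname{Tr}(AQ_iA^T)$ for all $i$.*

*Proof.* For definite matrices, the only case not covered by Theorem 2 is $m=k$, $\gamma=1$, and there $A=Q_1^{-1/2}$ works. In general, apply this to $Q_i+\tau I$, normalize $\|A\|=1$, and take a subsequential limit as $\tau\to0$. $\square$

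## 3 Problem Formulation

A *stochastic multi-mode system* is a list $\mathcal M=\{\mu_1,\dots,\mu_\gamma\}$ of compactly supported distributions on $\mathbb R^n$. We write $\bar\mu_i$ for the means and $L$ for a bound on the norms of all rates.

At step $k$, a *policy* chooses a mode and a dwell time $d(k)\ge0$ as measurable functions of the rates seen so far. A fresh rate $\eta_{k+1}$ is drawn from that mode, and the state moves along a segment to

$$y(k+1)=y(k)+d(k)\,\eta_{k+1}.$$

We use a shorter name for the $\varepsilon$-reachability property of [13].

**Definition 1.** $\mathcal M$ is *controllable in* a nonempty open set $S$ if the following holds for all $x_s,x_t\in S$ and $\varepsilon>0$. Some policy started at $x_s$ almost surely achieves $y(k)\in B(x_t,\varepsilon)$ for some $k$, and stays in $S$ until then.

**Problem.** Which systems are controllable in at least one safety set, and how few modes can they have?

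**Lemma 1.** *If $\mathcal M$ is controllable in some $S$, then it is controllable in $\mathbb R^n$, and it satisfies the condition*

**(P)** *for every $v\ne0$, some mode has $v\cdot\eta>0$ with positive probability.*

*Proof.* Some map $x\mapsto a+rx$ with $r>0$ sends any given start and target into $S$. Take a policy for their images with tolerance $r\varepsilon$, and divide its dwell times by $r$. If (P) fails for $v$, then $v\cdot y(k)$ never increases. $\square$

Condition (P) says that the supports positively span $\mathbb R^n$. Indeed, the open sets $\{v:s\cdot v>0\}$, with $s$ in the supports, cover the unit sphere. A finite subcover gives support points $s_1,\dots,s_q$ whose cone lies in no half-space, and hence equals $\mathbb R^n$. Expanding the vectors $\pm e_j$ in these points gives a constant $C_0$ and continuous functions $t_j\ge0$ with

$$x=\sum_jt_j(x)s_j,\qquad\sum_jt_j(x)\le C_0\|x\|\qquad(x\in\mathbb R^n).\tag{2}$$

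Let $V$ be the linear span of the means, let $H=V^\perp$, and let $\kappa=\dim H$. Write $\pi$ for the orthogonal projection onto $H$. The *transverse system* $\pi\mathcal M$ consists of the projected modes. They are centered, and we denote their covariances by $Q_i$.

**Definition 2.** A *logarithmic Lyapunov function* is a function $\Phi$ on $H\setminus\{0\}$, locally $C^{2,\beta}$ for some $\beta>0$, with two properties. First, $\Phi(tz)=\Phi(z)+\log t$ for $t>0$. Second, for some $c>0$, every unit vector $z$ has a mode $i$ with

$$\operatorname{Tr}\big(Q_iD^2\Phi(z)\big)\le0\qquad\text{and}\qquad\nabla\Phi(z)\cdot Q_i\nabla\Phi(z)\ge c.\tag{3}$$

When $\kappa=0$, such a function exists vacuously.

A mode is *elliptical* if it is an affine image of an orthogonally invariant distribution, and *spherical* if it is a translate of one. It is *nondegenerate* if its covariance is invertible. Our main result is the following.

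**Theorem 3.** *Let $\mathcal M$ be a stochastic multi-mode system.*

1. *If (P) holds and a logarithmic Lyapunov function exists, then $\mathcal M$ is controllable in $\mathbb R^n$. This is the case whenever (P) holds and $\kappa\le2$.*
2. *If all modes are spherical, or all are nondegenerate elliptical, then the following are equivalent.*
   - *(a) $\mathcal M$ is controllable in some safety set.*
   - *(b) (P) holds, and $\pi\mathcal M$ is controllable in $H$.*
   - *(c) (P) holds, and a logarithmic Lyapunov function exists.*
3. *If all modes are spherical, these statements hold exactly when (P) holds and $\kappa\le2$.*

In a bounded, connected safety set, $\gamma$ modes control at most $\gamma-1$ dimensions [13]. Without boundedness the counts are as follows.

**Theorem 4.** *For a class of modes, let $n^*(\gamma)$ be the supremum of the dimensions in which some system of $\gamma$ such modes is controllable in some safety set. For an absolute constant $C$:*

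| Class of modes | $n^*(\gamma)$ |
|---|---|
| spherical | $\gamma+2$ |
| nondegenerate elliptical | $\max\{3,2\gamma\}$ |
| elliptical | $3\gamma$ |
| uniform on solid boxes, or general log-concave | between $3\gamma$ and $C\gamma$ |
| with a smooth density | $\infty$, already for $\gamma=1$ |

## 4 One-Dimensional Dynamics

The line already shows two of the three phases of the general strategy. From now on the target is the origin.

**Proposition 1.** *A one-dimensional system satisfying (P) is controllable in $\mathbb R$.*

*Proof.* Suppose that all means vanish. A nonconstant mode with a fixed dwell time below $\varepsilon/L$ gives a centered random walk. It oscillates between $\pm\infty$ and cannot step over $(-\varepsilon,\varepsilon)$. This is the example of [13].

Otherwise, by symmetry, let $\bar\mu_1>0$. By (P), some mode has $P(\eta\le-s)=p>0$ for some $s>0$. From $y\ge0$, *jump* with that mode for time $(y+1)/s$. The state becomes negative with probability at least $p$.

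From $y<0$, *glide* with mode $1$ for total time $|y|/\bar\mu_1$, split into many equal steps. By Chebyshev's inequality, the state ends in $(-\varepsilon,\varepsilon)$ with probability at least $1/2$. Each attempt thus succeeds with conditional probability at least $p/2$, and we repeat. $\square$

## 5 Higher-Dimensional Dynamics

Gliding cannot correct the component $\pi y$, so we insert a third phase between the jump and the glide. This phase has a deadline, because the drift eventually carries the state past the target. We need the following *descent property*.

**(D)** There is a constant $K$ such that, for every $N\ge1$ and every state with $\|\pi y\|\le1$, some policy ends with $\|\pi y\|\le e^{-N}$ with probability at least $1/(KN)$. It uses a bounded number of steps and total dwell time at most $K$.

All policies below are given by Borel rules, so they can be concatenated. The proof has three steps.

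1. A logarithmic Lyapunov function gives (D) (Lemma 2).
2. (P) and (D) give controllability (Lemma 3).
3. A decaying superharmonic function rules out controllability (Lemma 4).

**Lemma 2.** *If a logarithmic Lyapunov function $\Phi$ exists, then (D) holds.*

*Proof.* Write $z=\pi y$. We may assume $z\ne0$ and $\beta\le1/2$. Define the *depth*

$$\xi(z)=3+\max_{\|x\|=1}\Phi(x)-\Phi(z).$$

For a constant $C_1$ we have $e^{3-\xi}\le\|z\|\le e^{C_1-\xi}$. The initial depth is at least $3$. It suffices to reach depth $N+C_1$, and we may assume that the initial depth is smaller.

At $z$, use the first mode satisfying (3) at $z/\|z\|$, with dwell time

$$d=\delta\|z\|,\qquad\delta=\delta_0e^{-\xi/2}.$$

Let $X$ be the resulting increment of $\xi$. If $\xi>0$ and $\delta_0$ is small, then homogeneity, Taylor's formula on the unit sphere and (3) give

$$|X|\le1,\qquad EX\ge-C_2\delta^{2+\beta},\qquad EX^2\ge c\delta^2/2.\tag{4}$$

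Here expectations are conditional on the past, and $C_2$ does not depend on $\delta_0$.

Let $t$ be the elapsed time, let $\lambda=\beta/2$, and for a constant $K_0$ put

$$\Psi=(1-t/K_0)\,\xi+e^{-\lambda\xi}-1.$$

Initially $\Psi\ge2$. Continue as long as $\Psi>1$ and $\xi<N+C_1$.

If $\xi>0$ and $\Psi>1$, then $t<K_0$ and $\xi>1$. By induction, the depth therefore stays positive up to and including the stopping time. Before stopping we also have

$$(1-t/K_0)\xi>1-e^{-\lambda\xi}\ge\lambda\xi e^{-\lambda\xi},$$

so $\theta=1-t/K_0-\lambda e^{-\lambda\xi}$ lies in $(0,1]$.

Since $e^x\ge1+x+x^2/3$ for $|x|\le1$, the next value $\Psi'$ satisfies

$$\Psi'-\Psi\ge\theta X+\tfrac13\lambda^2e^{-\lambda\xi}X^2-d(\xi+1)/K_0.$$

Now $\delta^\beta=\delta_0^\beta e^{-\lambda\xi}$ and $d\le\delta^2e^{C_1-\xi/2}/\delta_0$. Using (4) and $\lambda\le1/4$, we obtain

$$E(\Psi'-\Psi)\ge\delta^2e^{-\lambda\xi}\Big(\frac{c\lambda^2}{6}-C_2\delta_0^\beta-\frac{e^{C_1}}{\delta_0K_0}(\xi+1)e^{-\xi/4}\Big).$$

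Choose $\delta_0$ small and then $K_0$ large, both independently of $N$, so that the bracket is nonnegative for all $\xi>0$. Then the stopped process $\Psi$ is a submartingale.

Before stopping, $t<K_0$ and the dwell times are bounded below in terms of $N$. The number of steps is therefore bounded, and the total time is at most $K_0+\delta_0e^{C_1}$.

At the end, $\Psi\le\xi\le N+C_1+1$. Moreover, $\Psi\le1$ unless the required depth has been reached. Optional stopping gives

$$2\le1+(N+C_1)\,P(\text{success}),$$

which proves (D). $\square$

**Lemma 3.** *If (P) and (D) hold, then $\mathcal M$ is controllable in $\mathbb R^n$.*

*Proof.* Put $w=\sum_i\bar\mu_i$. The linear map $(a_i)\mapsto\sum_ia_i\bar\mu_i$ is onto $V$. Hence there is $\rho_0>0$ such that every vector of $V$ within distance $\rho_0$ of $w$ equals $\sum_ia_i\bar\mu_i$ with all $a_i\in[0,2]$. Set

$$\rho=\frac{\rho_0}{1+KL},\qquad C_3=C_0(1+\|w\|).$$

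An *attempt at scale $R$* starts from a state with $\|y\|\le R$. It has three phases and is abandoned as soon as one fails.

*Jump.* By (2), write $-Rw-y=\sum_jt_js_j$ with $\sum_jt_j\le C_3R$. For each $j$, run a mode whose support contains $s_j$ for time $t_j$. With probability at least some $p>0$, independent of $y$ and $R$, every sampled rate lies within $\rho/C_3$ of its $s_j$. Then $\|y+Rw\|\le\rho R$.

*Descend.* Since $\pi w=0$, we now have $\|\pi y\|\le\rho R$. Apply (D), scaled by $\rho R$, with

$$N=\max\{1,\log(2\rho R/\varepsilon)\}.$$

With probability at least $1/(KN)$ we obtain $\|\pi y\|\le\varepsilon/2$. The state moves by at most $LK\rho R$, so $\|y+Rw\|\le\rho_0R$.

*Glide.* By the choice of $\rho_0$, we have $\pi y-y=\sum_it_i\bar\mu_i$ with $t_i\in[0,2R]$. Run each mode $i$ for $J$ steps of length $t_i/J$. The endpoint has mean $\pi y$ and total variance at most $4\gamma R^2L^2/J$. For large $J$ it lies in $B(0,\varepsilon)$ with probability at least $1/2$.

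Whatever its outcome, the attempt takes time at most $(C_3+K\rho+2\gamma)R$. It therefore ends with $\|y\|\le C_4R$ for a constant $C_4>1$.

Make the $j$-th attempt at scale $C_4^j(1+\|x_s\|)$. Its parameter $N$ is $O(j)$, so its conditional success probability is at least $c'/j$ for some $c'\in(0,1)$. All attempts fail with probability at most $\prod_{j\ge1}(1-c'/j)=0$. $\square$

**Lemma 4.** *Let $A:H\to H$ be linear and nonzero. Let $u>0$ be $C^2$ and homogeneous of negative degree on $H\setminus\{0\}$, and set $u(0)=\infty$. Suppose that every mode satisfies*

$$E\,u(z+dA\pi\eta)\le u(z)\qquad(z\ne0,\ d\ge0).\tag{5}$$

*Then $\mathcal M$ is not controllable in any safety set. For an elliptical mode $i$, inequality (5) holds if $\operatorname{Tr}(AQ_iA^TD^2u)\le0$ on $H\setminus\{0\}$.*

*Proof.* Under every policy, $u(A\pi y(k))$ is a nonnegative supermartingale. On $B(0,1)$ the function $u\circ A\pi$ is at least some $c>0$. Start from a point where it is smaller than $c$. Then $B(0,1)$ is reached with probability less than one, and Lemma 1 applies.

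For an elliptical mode, $A\pi\eta$ has the law of $\Gamma W$, with $\Gamma$ linear and $W$ orthogonally invariant. The case $W=0$ is trivial. Otherwise $\Gamma\Gamma^T$ is a positive multiple of $AQ_iA^T$. The function $g(x)=u(z+d\Gamma x)$ has Laplacian $d^2\operatorname{Tr}(\Gamma\Gamma^TD^2u)\le0$ wherever it is finite. Hence $E\,g(W)\le g(0)$. $\square$

*Proof of Theorem 3.* **Part 1.** The first assertion follows from Lemmas 2 and 3.

Suppose that (P) holds and $\kappa\in\{1,2\}$. By (P), the matrix $Q=\sum_iQ_i$ is positive definite on $H$. Put $x=Q^{-1/2}z$, $Q_i'=Q^{-1/2}Q_iQ^{-1/2}$ and $\Phi(z)=\log\|x\|$. Then

$$b_i:=\nabla\Phi\cdot Q_i\nabla\Phi=\frac{x\cdot Q_i'x}{\|x\|^4},\qquad\operatorname{Tr}(Q_iD^2\Phi)=\frac{\operatorname{Tr}Q_i'}{\|x\|^2}-2b_i.$$

The latter quantities sum to $(\kappa-2)/\|x\|^2\le0$. So one of them, with $Q_i\ne0$, is nonpositive. For that index, $b_i\ge\operatorname{Tr}Q_i'/(2\|x\|^2)$, which is bounded below by a positive constant on $\|z\|=1$. Thus (3) holds.

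**Parts 2 and 3.** Part 1 gives (c) $\Rightarrow$ (a). Assume (a). Then (P) holds, and if $\kappa\le2$ we obtain (c) as above. Suppose that $\kappa\ge3$.

For spherical modes, each $Q_i$ is a multiple of the identity. By (1), Lemma 4 applies with $A=I$ and $u=\|z\|^{-1}$, which contradicts (a). So $\kappa\ge3$ cannot occur, and Part 3 follows.

For nondegenerate elliptical modes, take $u$ from Theorem 1. Type 1 is excluded by Lemma 4. For type 2, put $\Phi=-u$. For type 3, with degree $\alpha$, put $\Phi=\alpha^{-1}\log(-u)$, so that

$$D^2\Phi=\alpha^{-1}\big(D^2u/u-\nabla u\nabla u^T/u^2\big).$$

In both cases, an index with $\operatorname{Tr}(Q_iD^2u)=0$ satisfies the first inequality of (3). The second holds because $z\cdot\nabla\Phi(z)=1$ and the $Q_i$ are definite. This proves (a) $\Leftrightarrow$ (c).

Finally, $\pi\mathcal M$ belongs to the same class as $\mathcal M$, inherits (P), and has the same $H$ and $Q_i$. Applying (a) $\Leftrightarrow$ (c) and Lemma 1 to it gives (b) $\Leftrightarrow$ (c). $\square$

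The rank $n-2$ is optimal in a strong sense. *Any* list of means of smaller rank, equipped with uniform noise on large balls, satisfies (P) but is not controllable in any safety set.

**Example 1.** The uniform distribution on $B(m,2)$ with $\|m\|\le1$ satisfies (P). For $m=0$ it is controllable in $\mathbb R^n$ exactly when $n\le2$. For $m\ne0$ it is controllable exactly when $n\le3$.

**Example 2.** The car simulated in [13] has means $\pm e_1,\pm e_2$ and uniform noise on $[-7.5,7.5]^2$. Give two such cars the same commands and independent noise, and ignore collisions. The joint system in $\mathbb R^4$ satisfies (P) and has $\kappa=2$. In the open plane, the cars can therefore almost surely be brought simultaneously near two arbitrary targets. By [13], this property fails in every bounded parking lot.

**Example 3.** No condition on finitely many moments characterizes controllability in $\mathbb R^n$ for $n\ge3$. A finitely supported system with (P) is always controllable there, because the $q$ steps given by (2) hit the target exactly with probability bounded below. By Carathéodory's theorem, the uniform distribution on $B(0,1)$ shares its moments up to any given order $r\ge2$ with a finitely supported distribution. The latter is centered and nondegenerate, so it satisfies (P) and is controllable. The former is not controllable.

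## 6 Number of Modes

The upper bound for log-concave noise rests on an inequality that holds for steps of every length. We do not optimize its constant.

**Lemma 5.** *Let $k=10^6$. Let $Z$ be centered and log-concave, with covariance $Q$ satisfying $k\lambda_{\max}(Q)\le\operatorname{Tr}Q$. Then $E\|z+Z\|^{-1/2}\le\|z\|^{-1/2}$ for all $z\ne0$.*

*Proof.* We may assume $Q\ne0$ and, after scaling and rotating, $z=e_1$. Put

$$a=Z_1,\qquad\sigma^2=\operatorname{Var}a,\qquad s^2=\operatorname{Tr}Q-\sigma^2.$$

Then $s>0$ and $s^2\ge(k-1)\sigma^2$. For $j\ge2$, let $w_j=\operatorname{Var}(Z_j)/s^2$ and $b_j=Z_j/\sqrt{w_j}$, omitting indices with $w_j=0$. The weights sum to one, and

$$\|z+Z\|^2=\sum_jw_j\big((1+a)^2+b_j^2\big).$$

By convexity of $t^{-1/4}$, it suffices to prove

$$E\big((1+a)^2+b^2\big)^{-1/4}\le1\tag{6}$$

for a log-concave variable $b$ of variance $s^2$, which may depend on $a$.

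The density bound gives $E|b|^{-1/2}\le\frac2s\int_0^{s/2}t^{-1/2}\,dt=\sqrt{8/s}$. This settles $s\ge8$. Let $s<8$, so that $\sigma<1/8$. We claim that

$$E|1+a|^{-1/2}\le1+185\sigma^2.\tag{7}$$

This is trivial if $\sigma=0$. Otherwise let $f$ be the density of $a$. Since $P(|a|\ge1/4)\le16\sigma^2$, we have $f\le64\sigma^2<1$ at some point of $[-1/2,-1/4]$, and $f\ge1$ at some point of $(-1/4,1/4)$. By unimodality, $f\le64\sigma^2$ on $(-\infty,-1/2]$.

The event $|1+a|<1/2$ therefore contributes at most $64\sigma^2\cdot2\sqrt2\le182\sigma^2$ to the left side of (7). Off this event,

$$|1+a|^{-1/2}\le1-a/2+3a^2.$$

For $a\ge-1/2$ this is Taylor's formula, and for $a\le-3/2$ the left side is at most $\sqrt2$. The polynomial is nonnegative and has mean $1+3\sigma^2$. This proves (7).

The event $\{|a|\le1,\ |b|\ge s/4\}$ has probability at least $1/2-\sigma^2\ge1/4$. On it, $(1+a)^2+s^2/16\le8$, so the mean value theorem gives

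$$|1+a|^{-1/2}-\big((1+a)^2+b^2\big)^{-1/4}\ge\frac{s^2}{16}\cdot\frac{8^{-5/4}}{4}\ge\frac{s^2}{900}.$$

Elsewhere this difference is nonnegative. Hence the left side of (6) is at most $1+185\sigma^2-s^2/3600\le1$. $\square$

*Proof of Theorem 4.* **Upper bounds.** Since $n\le\gamma+\kappa$, it suffices to bound $\kappa$ for a controllable system.

- For spherical modes, $\kappa\le2$ by Theorem 3.
- For nondegenerate elliptical modes, $\kappa\le\max\{2,\gamma\}$. Otherwise Theorem 2 with $k=2$ gives $A$ and $p>0$ with $(2+p)\lambda_{\max}(AQ_iA^T)\le\operatorname{Tr}(AQ_iA^T)$ for all $i$. By (1), Lemma 4 applies with $u=\|z\|^{-p}$.
- For elliptical modes, $\kappa\le2\gamma$. Otherwise use Corollary 1 with $k=3$, and Lemma 4 with $u=\|z\|^{-1}$.
- For log-concave modes, $\kappa\le(10^6-1)\gamma$. Otherwise Corollary 1 and Lemma 5 give (5) with $u=\|z\|^{-1/2}$.

**Constructions.** The first three constructions live in $\mathbb R^\gamma\times H$. Mode $i$ is uniform on a solid ellipsoid or box centered at $(e_i,0)$, with half-width $2$ along every axis of $\mathbb R^\gamma$. Each support contains a neighborhood of the origin, so (P) holds.

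*Balls, $n=\gamma+2$.* Take $H=\mathbb R^2$ and apply Theorem 3. For $\gamma=1$ this also gives $n=3$ in the second row of the table.

*Solid ellipsoids, $n=2\gamma$.* Take $H=\mathbb R^\gamma$. Give mode $i$ half-width $1$ along the $i$-th axis of $H$, and a small half-width $\tau$ along the others. As in [11, Theorem 1.5], we use the mode $i$ for which $|z_i|$ is largest. Let

$$\Phi=\log G,\qquad G(z)=\sum_j\big(z_j^2+h^2\|z\|^2\big)^{1/2},\qquad0<h\le1.$$

On the unit sphere, $1\le G\le2\gamma$ and $z_i^2\ge1/\gamma$. As a function of $z_i$, each summand has the form $(az_i^2+b)^{1/2}$, with second derivative $ab(az_i^2+b)^{-3/2}$. This is at most $h$ for $j\ne i$, and at most $2h^2\gamma^{3/2}$ for $j=i$.

All the first derivatives have the sign of $z_i$, and that of the $i$-th summand has modulus at least $(1+\gamma h^2)^{-1/2}$. For a fixed small $h$, therefore,

$$\partial_{ii}\Phi=\frac{\partial_{ii}G}{G}-\Big(\frac{\partial_iG}{G}\Big)^2\le-\frac1{8\gamma^2}.$$

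Up to a positive factor, $\operatorname{Tr}(Q_iD^2\Phi)$ equals $\partial_{ii}\Phi+\tau^2\sum_{j\ne i}\partial_{jj}\Phi$. This is negative for small $\tau$, uniformly in $z$. The second inequality of (3) follows from $z\cdot\nabla\Phi=1$, and Theorem 3 applies.

*Solid boxes, $n=3\gamma$.* Take $H=\mathbb C^\gamma$. Give mode $i$ half-width $1$ in the two real coordinates of the $i$-th factor, and $\tau$ in the others.

First consider one factor, with $\zeta$ uniform on $[-1,1]^2\subset\mathbb C$. We have $E\zeta^j=0$ unless $4$ divides $j$, and $E\zeta^4=-4/15$. The series of the logarithm gives

$$E\log|e^{\mathrm i\vartheta}+\delta\zeta|=\tfrac1{15}\delta^4\cos4\vartheta+O(\delta^8).$$

Let $I=\{\vartheta:\cos4\vartheta\le-1/2\}$. Fix $\delta_1\le1/2$ and $c_1>0$ such that this expectation is at most $-3c_1$ on $I$ when $\delta=\delta_1$.

Choose a smooth periodic $g$ with $|g|\le c_1$ whose second derivative is a negative constant off $I$. To obtain one, integrate twice a smooth periodic function of mean zero that equals $-1$ off $I$, and rescale. Put $\varphi(z)=\log|z|+g(\arg z)$.

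If $\arg z\in I$, the dwell time $\delta_1|z|$ lowers $\varphi$ by at least $c_1$ in expectation. Otherwise the Laplacian of $\varphi$ is $g''/|z|^2<0$. By Taylor's formula, a dwell time $\delta_2|z|$ with a fixed small $\delta_2$ then lowers $\varphi$ in expectation by a fixed amount.

The increments of $\varphi$ are bounded. So for small $p\in(0,1]$, each step contracts $e^{p\varphi}$ in expectation by a fixed factor below one.

On $H$, put $U(z)=\sum_ie^{p\varphi(z_i)}$, with $e^{p\varphi(0)}=0$. This function is continuous, homogeneous of degree $p$, and comparable to $\|z\|^p$. Apply the planar rule to the largest summand. For $\tau=0$, this contracts $U$ in expectation by a fixed factor. By homogeneity and uniform continuity on compact sets, it still does so, with some factor $r<1$, for small $\tau>0$.

Starting from $\|z\|\le1$, we get $E\|z(k)\|^p\le C'r^k$. Since $d(k)\le\|z(k)\|$ and $p\le1$, we also get

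$$E\Big(\sum_kd(k)\Big)^p\le\frac{C'}{1-r}.$$

By Markov's inequality, the total time exceeds a suitable constant $K\ge2$ with probability at most $1/4$. Likewise, $P(\|z(k)\|>e^{-N})\le1/4$ for large $k$. Stop at that step, or earlier if the next dwell time would exceed the budget $K$. This proves (D), and Lemma 3 applies.

*Flat ellipsoids, $n=3\gamma$.* In $(\mathbb R^3)^\gamma$, let mode $i$ be the biased mode of Example 1 in the $i$-th factor and zero in the others. Steer the factors one after another.

*One smooth mode, any $n$.* Let $\eta=X+\tau Y$ with $0<\tau<1$. Here $X$ is uniform on $\{\pm e_j\}$, and $Y$ is independent, with a smooth density supported in the $\ell_1$ unit ball.

A *round* starting at $y$ uses the dwell times $|y_1|,\dots,|y_n|$. It multiplies $\|y\|_1$ by at most $3$. With conditional probability $q=(2n)^{-n}$, the $j$-th sample of $X$ equals $-\operatorname{sgn}(y_j)e_j$ for every $j$, where $\operatorname{sgn}0=1$. In that case the factor is at most $\tau$.

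Choose $\tau$ with $\tau^q3^{1-q}<1$. The strong law of large numbers, applied to logarithms as in [12, 13], shows that $y\to0$ almost surely along the rounds. $\square$

## 7 Algorithms

The proof of Lemma 3 describes an explicit controller: repeat jump, descent and glide at geometrically growing scales. For noise on balls, the existence of a controller is easy to decide.

**Proposition 2.** *Let the modes be uniform on balls $B(m_i,r_i)$, with rational centers and positive rational radii. Controllability in $\mathbb R^n$ is decidable in polynomial time.*

*Proof.* By Theorem 3, we must test (P) and check that the $m_i$ have rank at least $n-2$. Condition (P) fails exactly when some unit vector $v$ has $m_i\cdot v\le-r_i$ for all $i$. Equivalently, this polyhedron contains a point of norm at most $1$, since such a point is nonzero and can be normalized. This is a convex quadratic program, which is solvable in polynomial time [8]. $\square$

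At the critical rank our controller is very slow. For spherical noise, every controller is.

**Proposition 3.** *Let all modes be spherical, let $\kappa=2$, and let $r=\|\pi(x_s-x_t)\|>\varepsilon$. Under every policy, the time $T$ at which the target is reached satisfies*

$$P(T>t)\ge\frac{\log(r/\varepsilon)}{\log\big((r+Lt)/\varepsilon\big)}\qquad(t\ge0).$$

*In particular, $E\log(1+T)=\infty$.*

*Proof.* Take $x_t=0$. The function $\log\max\{\|z\|/\varepsilon,1\}$ is subharmonic in the plane, so its value at $\pi y(k)$ is a submartingale. Stop on reaching the target, or just before a dwell time that would take the elapsed time past $t$.

The stopped process starts at $\log(r/\varepsilon)$ and is bounded by $\log((r+Lt)/\varepsilon)$. Its limit is zero on $\{T\le t\}$. Taking expectations gives the bound, and integrating the bound against $dt/(1+t)$ gives the last claim. $\square$

## 8 Conclusion

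In free space, positive spanning by the means can be replaced by positive spanning by the supports together with rank $n-2$. No choice of safety set lowers this rank for spherical noise, and no choice allows a sublinear number of log-concave modes.

Two questions remain. We have not determined the constant for log-concave noise, and we know of no example beating $3\gamma$. We also do not know whether (a) and (b) of Theorem 3 are equivalent for arbitrary noise.
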